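# Nearly Optimal Differentially Private KL Divergence Minimization for Every Additive Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $N$ sensitive records, taken from a finite universe, contributes a known probability vector. We study how accurately the average of these vectors can be released in KL divergence. For every family of vectors and every $N$, we determine the optimal worst-case error under Rényi differential privacy of any fixed order with budget $\varepsilon\le 1/8$. The bounds match up to factors polylogarithmic in $N$, the size of the universe and the inverse diameter of the family.

The answer is a factorization norm, measured in the Fisher metric of a worst-case small dataset, and a polynomial-time mechanism attains it. The same conclusion holds under approximate differential privacy, with an additional factor $\log(1/\delta)$. Our mechanism adapts its noise to the data over several rounds. We show that any Gaussian measurement fixed in advance can lose a polynomial factor, however it is post-processed.

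## 1 Introduction

Fitting a discrete model by maximum likelihood, or by minimizing cross-entropy, amounts to approximating an empirical distribution in KL divergence. When that distribution is computed from personal records, the approximation has to be private. Ponnoprat (2023) formulated this task for a nonnegative statistic with a known total, and showed that one draw from a Dirichlet distribution solves it with Rényi differential privacy (RDP).

That guarantee depends on the statistic through its dimension and two sensitivities, and it comes with no optimality claim. Two statistics with similar dimensions and sensitivities can differ greatly in difficulty. What is the smallest KL error that a private mechanism can achieve for a *given* statistic, and can it be achieved efficiently?

For squared Euclidean error and linear statistics, this question has been answered up to polylogarithmic factors. One adds Gaussian noise whose covariance is tailored to the statistic, and then solves a least-squares problem (Nikolov et al., 2013; Nikolov, 2015).

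The KL divergence presents a new difficulty. An error of $0.01$ is negligible in a cell of probability $0.5$, while in a cell of probability $0.01$ it can make the divergence infinite. The norm in which the noise should be small therefore depends on the private answer. We show how to find this norm privately, and that doing so is nearly optimal for every statistic that is a sum over records.

### 1.1 Overview of our results

The universe has $M$ symbols, and the statistic has $d$ coordinates. Definition 2.3 associates with the statistic a sequence of numbers $R_1,R_2,\ldots$. The first of these is a squared diameter. The symbol $\ell$ denotes a quantity of order $\log(MN/R_1)$.

**§3 Privacy.** We give a $(\lambda,\varepsilon)$-RDP mechanism (Algorithm 1) that runs in time polynomial in $N$, $M$, $d$ and $\ell$.

**§4 Utility.** For $\varepsilon\le1/8$, the optimal worst-case expected KL error satisfies
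$$
\tfrac1{512}R_{m_+}\le \mathrm{OPT}\le 10^4\,\ell\,R_m,
\qquad m_+=\lceil N\sqrt{8\varepsilon}\rceil,\quad m\approx 1+\frac{N\sqrt{\varepsilon/\lambda}}{\ell^3}.
$$
Algorithm 1 attains the upper bound, and its error is within a factor $O(\lambda\ell^7)$ of the optimum (Corollary 4). This factor does not depend on $d$.

**§5 Examples.** Up to a logarithm, the best constant in a bound of the form $R_m\le C/m$ is a $\chi^2$-information of the statistic (Theorem 5). We also construct instances on which every Gaussian measurement fixed in advance loses a factor $\Omega(M^{1/12}/\log^4M)$ (Theorem 6).

### 1.2 Notations

We write $S^{d-1}$ for the probability simplex in $\mathbb R^d$ and $\|\cdot\|$ for the Euclidean norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Products, quotients, square roots and minima of vectors are taken coordinatewise, with $0/0=0$. We put $t_+=\max\{t,0\}$. The notation $s\approx t$ means that $s/t$ lies between two positive absolute constants.

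## 2 Background and related work

### 2.1 Privacy models

A dataset is a tuple $x\in\mathcal X^N$, where $|\mathcal X|=M$. Two datasets are *neighbors* if one is obtained from the other by replacing one record.

**Definition 2.1** (Dwork et al., 2006; Mironov, 2017). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$$
for all neighbors $x,x'$ and all events $E$. It is $(\lambda,\varepsilon)$-RDP if the Rényi divergence of order $\lambda\ge1$ between $\mathcal M(x)$ and $\mathcal M(x')$ is at most $\varepsilon$ for all neighbors.

**Lemma 1** (Mironov, 2017).

1. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\lambda,\varepsilon)$-RDP if and only if $\lambda\Delta^2/(2\sigma^2)\le\varepsilon$.
2. At a fixed order $\lambda$, the parameters $\varepsilon$ add under adaptive composition.
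3. For $\lambda>1$, a $(\lambda,\varepsilon)$-RDP mechanism is $\big(\varepsilon+\frac{\log(1/\delta)}{\lambda-1},\delta\big)$-DP.

Our lower bound needs only a weak consequence of privacy. Call a mechanism *$\eta$-stable* if its output distributions on neighbors are within total variation distance $\eta$. A $(\lambda,\varepsilon)$-RDP mechanism is $\sqrt{\varepsilon/2}$-stable, by Pinsker's inequality. An $(\varepsilon,\delta)$-DP mechanism is $(\varepsilon/2+\delta)$-stable.

### 2.2 Additive statistics and the KL divergence

A statistic is *additive* if $f(x)=\sum_{j=1}^Na_{x_j}$ for public vectors $a_z\in\mathbb R^d_{\ge0}$. Its total is independent of the data exactly when all the $a_z$ have the same sum. We therefore assume that $a_z\in S^{d-1}$. If $\mu$ is the empirical distribution of $x$, the target is
$$p=p(x)=\sum_{z\in\mathcal X}\mu_za_z,$$
and the error of an output $y\in S^{d-1}$ is $D_{\mathrm{KL}}(p\Vert y)$. We assume that the $a_z$ are not all equal, and we delete coordinates on which they all vanish.

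Let $H^2(p,y)=\|\sqrt p-\sqrt y\|^2$. For $p,y\in S^{d-1}$ we have (Birgé and Massart, 1998)
$$
H^2(p,y)\le D_{\mathrm{KL}}(p\Vert y)\le\Big(2+\log\max_i\frac{p_i}{y_i}\Big)H^2(p,y).\tag{1}
$$

**Applications.**

1. **Count tables.** A histogram corresponds to standard basis vectors $a_z=e_z$. A collection of $K$ contingency tables corresponds to vectors with $K$ entries equal to $1/K$.
2. **Soft labels.** Each record supplies a predictive distribution, and $p$ is the ensemble prediction.
3. **Kernel density estimates.** The vector $a_z$ is a discretized kernel centered at $z$.

### 2.3 The factorization norm

**Definition 2.2.** Vectors $u_1,\ldots,u_k$ form a *Bessel system* if $\sum_ju_ju_j^\top\preceq I$. For vectors $b_1,\ldots,b_k$, let
$$
F(b_1,\ldots,b_k)=\max\Big\{\sum_{j}\langle u_j,b_j\rangle^2:\ (u_j)\text{ is a Bessel system}\Big\}.
$$

By semidefinite duality, $F$ is the smallest trace of a matrix $\Sigma$ with $b_jb_j^\top\preceq\Sigma$ for all $j$. Up to normalization, it is the squared factorization norm that governs the matrix mechanism (Li et al., 2010; Edmonds et al., 2020). Our proofs use only Definition 2.2.

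**Definition 2.3.** Given $k$ pairs $(z_j,z_j')$ of symbols, with repetitions allowed, put
$$
q=\frac1{2k}\sum_{j=1}^k(a_{z_j}+a_{z_j'}),\qquad b_j=\frac{a_{z_j}-a_{z_j'}}{k\sqrt q}.\tag{2}
$$
Let $R_k$ be the maximum of $F(b_1,\ldots,b_k)$ over all choices of the pairs.

Thus $b_j$ is the effect of replacing one record out of $k$, expressed in the Fisher metric at $q$. In particular,
$$R_1=2\max_{z,z'}\sum_i\frac{(a_{zi}-a_{z'i})^2}{a_{zi}+a_{z'i}}>0.$$

**Lemma 2.**

1. $\sqrt F$ satisfies the triangle inequality, and $F(Tb_1,\ldots,Tb_k)\le\|T\|_{\mathrm{op}}^2F(b_1,\ldots,b_k)$ for every matrix $T$.
2. $\sum_i\max_jb_{ji}^2\le F(b_1,\ldots,b_k)\le\sum_j\|b_j\|^2$.
3. $R_k\le4$, and $R_k\le2(k'/k)^2R_{k'}$ whenever $k\le k'$.

The proof is in Appendix A.

### 2.4 Related work

Gohari et al. (2021) introduced Dirichlet sampling as a privacy mechanism on the simplex. Ponnoprat (2023) proved its RDP guarantee and a KL error bound. For histograms of i.i.d. samples, Ye et al. (2025) found the private minimax KL rate and gave instance-optimal estimators. Their results are sharper than ours in that case, but they do not cover records that affect several coordinates.

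Optimality for each linear workload was first studied by Hardt and Talwar (2010). The results closest to ours are those of Nikolov et al. (2013) and Nikolov (2015), which treat Euclidean error at every dataset size. See also Błasiok et al. (2019) and Edmonds et al. (2020). In all these works, the error is measured in a norm known in advance.

Ghazi et al. (2025) obtain relative-error guarantees for counting queries. Fitzsimons (2026) and Zou (2026) obtain the square-root rate for maximum additive error under pure privacy. These bounds depend on the number of queries and do not adapt to their structure. To our knowledge, no earlier work determines the optimal KL error of a general additive statistic.

We use several ideas from this literature.

- Splitting a workload into a part answered with correlated noise and a part recovered by sparse regression is due to Nikolov et al. (2013). Nikolov (2015) chooses such a split by convex programming.
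- Treating several scales separately is related to the chaining mechanism of Błasiok et al. (2019).
- Repeatedly halving upper bounds on the coordinates follows the private estimator for product distributions of Kamath et al. (2019).
- Our lower bounds are Assouad-type arguments; see Acharya et al. (2021) for private versions.

The main new step is Lemma 3, which compares the noise needed in a provisional metric with $R_m$.

## 3 Main privacy mechanism

### 3.1 The mechanism

Fix $\lambda\ge1$ and $0<\varepsilon\le\lambda$. Set
$$
\ell=\max\Big\{16,\Big\lceil\log_2\frac{4MN^2}{R_1}\Big\rceil\Big\},\qquad
m=\max\Big\{1,\Big\lfloor\frac{N\sqrt{\varepsilon/\lambda}}{10^6\,\ell^3}\Big\rfloor\Big\},
$$
$$
\sigma=\frac1N\sqrt{\frac{2\lambda\ell}{\varepsilon}},\qquad \Lambda=3\sigma\sqrt\ell .
$$
Lemma 2(3) gives
$$
M2^{-\ell}\le R_m,\qquad MN^2\le2^\ell.\tag{3}
$$

The mechanism keeps a set $A$ of unfinished coordinates and a guess $w_i$ for an upper bound on each $p_i$. A coordinate is finished once its estimate is comparable with its guess. Put $\bar w_i=\max_za_{zi}$, and fix a symbol $z_0$.

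> **Algorithm 1: $(\lambda,\varepsilon)$-RDP release of $p(x)$**
>
> 1. If $m=1$, set $v=a_{z_0}$ and go to Line 3. Otherwise set $v=0$ and $A=\{1,\ldots,d\}$.
> 2. For $t=0,\ldots,\ell-1$, while $A$ is nonempty:
>    - Set $w=2^{-t}\bar w$, and obtain $\hat p\in\mathbb R^A$ from Algorithm 2.
>    - For each $i\in A$ with $\hat p_i>w_i/4$, set $v_i=\hat p_i$ and remove $i$ from $A$.
> 3. Let $\bar v=v/\sum_iv_i$, or $\bar v=a_{z_0}$ if $v=0$. Output
> $$y=(1-2^{-\ell})\bar v+2^{-\ell}\frac1M\sum_za_z.$$

To describe one round, restrict all vectors to $A$ and define
$$g_z=\frac{\min\{a_z,\,8mw\}}{m\sqrt w}.$$
Consider the following program in the variables $\tau\in\mathbb R$, $c\in\mathbb R^A$, $\Sigma\succeq0$, $r\in\mathbb R^{\mathcal X}_{\ge0}$ and $\theta\in[0,1]^A$:
$$
\begin{aligned}
\text{minimize }\ \tau\ \text{ subject to}\quad
&(g_z-c)(g_z-c)^\top\preceq\Sigma+r_zI,\\
&\operatorname{tr}\Sigma+mr_z\le\tau+400\langle\theta,a_z-w\rangle\qquad\text{for all }z\in\mathcal X.
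\end{aligned}\tag{4}
$$
Given $A$ and $w$, this program does not involve the data. The matrix $\Sigma$ is the shape of the correlated noise. The number $r_z$ measures the part of $g_z$ that is left to sparse regression. The term containing $\theta$ allows a larger error on datasets that violate the guess $p\le w$.

**Lemma 3.** For every nonempty $A$ and every positive $w$, the value of (4) is at most $7896R_m$.

The proof is in Appendix B. Let $\mathcal L=\{2^k/m: k\in\mathbb Z,\ -\ell\le k\le15\}$, so that $|\mathcal L|\le2\ell$.

> **Algorithm 2: One round**
>
> 1. Find a feasible point of (4) whose value is within $2^{-\ell}$ of the optimum.
> 2. Let $\rho_z$ be the smallest element of $\mathcal L$ that is at least $r_z$. Put
> $$\phi_z=\Sigma^{1/2}(\Sigma+\rho_zI)^{-1}(g_z-c),\qquad \psi_z=\sqrt{\rho_z}\,(\Sigma+\rho_zI)^{-1}(g_z-c).$$
> 3. With independent standard Gaussian vectors $G_0$ and $G_\rho$, $\rho\in\mathcal L$, compute
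> $$Y_0=\sum_z\mu_z\phi_z+\sigma G_0,\qquad Y_\rho=\sum_{z:\rho_z=\rho}\mu_z\psi_z+\sigma G_\rho.$$
> 4. For each $\rho\in\mathcal L$, choose $\nu_z\ge0$ to minimize, up to additive error $2^{-4\ell}$,
> $$\frac12\Big\|Y_\rho-\sum_{z:\rho_z=\rho}\nu_z\psi_z\Big\|^2+\Lambda\sum_{z:\rho_z=\rho}\nu_z.$$
> 5. Return $\hat p=m\sqrt w\,\big(c+\Sigma^{1/2}Y_0+\sum_z\nu_z\sqrt{\rho_z}\,\psi_z\big)$.

Line 2 is well defined, because Lemma 3 and (3) give $mr_z\le7897R_m+400<2^{15}$.

### 3.2 Privacy guarantee

**Theorem 1.** Algorithm 1 is $(\lambda,\varepsilon)$-RDP.

The proof is in Appendix C.

**Remark 1.** By taking Schur complements, (4) is a semidefinite program. It is strictly feasible, and the harmless constraint $\tau\le2^{15}$ makes its feasible set bounded. Line 4 is a convex quadratic program. Both are needed only to accuracy $2^{-O(\ell)}$. With real arithmetic and exact Gaussian samples, the running time is therefore polynomial in $N$, $M$, $d$ and $\ell$.

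**Remark 2.** The mechanism never computes $R_m$, which is a maximum over exponentially many choices. It needs only $R_1$.

## 4 Utility

**Theorem 2.** Let $\lambda\ge1$ and $0<\varepsilon\le\lambda$. For every dataset, with probability at least $1-2^{-\ell}$, the output of Algorithm 1 satisfies
$$H^2(p,y)\le4000R_m,\qquad D_{\mathrm{KL}}(p\Vert y)\le8000\,\ell R_m.$$
Moreover, $\mathbb E\,D_{\mathrm{KL}}(p\Vert y)\le10^4\ell R_m$.

The proof is in Appendix D. The same sequence bounds the error of every private mechanism from below.

**Theorem 3.** Let $\mathcal M$ be $\eta$-stable, and let $k$ be a positive integer with $4\eta N\le k\le N$. Then some dataset $x$ satisfies
$$
\mathbb E\,D_{\mathrm{KL}}(p(x)\Vert\mathcal M(x))\ \ge\ \mathbb E\,H^2(p(x),\mathcal M(x))\ \ge\ \frac{R_k}{512}.
$$

The indices in the two theorems differ, and Lemma 2(3) controls the effect of this difference. In the next statement, the *error* of a mechanism is its largest expected KL error over all datasets of size $N$.

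**Corollary 4.** The following hold for every additive statistic as in Section 2.2 and every $N$.

1. If $\lambda\ge1$ and $0<\varepsilon\le1/8$, the error of Algorithm 1 is at most $O(\lambda\ell^7)$ times that of any $(\lambda,\varepsilon)$-RDP mechanism.
2. Let $0<\hat\varepsilon\le1/4$ and $0<\delta\le\hat\varepsilon/2$. With $\varepsilon=\hat\varepsilon/2$ and $\lambda=1+2\log(1/\delta)/\hat\varepsilon$, Algorithm 1 is $(\hat\varepsilon,\delta)$-DP. Its error is at most $O(\ell^7\log(1/\delta))$ times that of any $(\hat\varepsilon,\delta)$-DP mechanism.

Theorem 3 and Corollary 4 are proved in Appendix E.

## 5 Examples and discussions

### 5.1 Smoothed labels

Let $M=d\ge3$ and $a_z=\gamma e_z+(1-\gamma)\mathbf 1/d$, where $0<\gamma\le1$. Then
$$
R_m\approx\frac{\gamma^2\min\{m,d\}}{\gamma m+(1-\gamma)m^2/d}.
$$

To see this, put $\kappa=\gamma^2/(\gamma m/2+(1-\gamma)m^2/d)$. Each $b_j$ has at most two nonzero entries, and their squares are at most $\kappa$. For a list of vectors with at most one nonzero entry each, the first inequality in Lemma 2(2) is an equality, since $\sum_ju_{ji}^2\le1$. Splitting $(b_j)$ into two such lists gives $R_m\le4\kappa\min\{m,d\}$.

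For the lower bound, take $\min\{m,\lfloor(d-1)/2\rfloor\}$ disjoint pairs of distinct symbols, and fill the remaining pairs with one unused symbol. Lemma 2(2) gives $R_m\ge\kappa\min\{m,d\}/2$.

For a histogram ($\gamma=1$), the rate is $\min\{1,d/m\}$. For $\gamma=1/2$, it is $\min\{1,d^2/m^2\}$, although the sensitivities have changed only by a factor of two.

### 5.2 What replaces the dimension

For a distribution $\mu$ on $\mathcal X$, with $p=\sum_z\mu_za_z$, define the $\chi^2$-information
$$I(\mu)=\sum_z\mu_z\sum_i\frac{(a_{zi}-p_i)^2}{p_i}.$$
Let $C_n$ be its maximum over empirical distributions of at most $n$ records. We always have $I(\mu)\le\sum_i\bar w_i-1\le\min\{M,d\}-1$.

**Theorem 5.** For every $n\ge1$,
$$\frac14\max_{k\le n}kR_k\ \le\ C_{2n}\ \le\ 660\,(1+\log_2n)\max_{k\le n}kR_k.$$

The proof is in Appendix F. In particular, Algorithm 1 has error
$$O\Big(\frac{\ell^4\,C_{2m}}{N\sqrt{\varepsilon/\lambda}}\Big).$$
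The $\chi^2$-information thus takes the place of the dimension $d$ in the usual bounds for histograms.

### 5.3 Gaussian noise fixed in advance

A *fixed Gaussian mechanism* chooses vectors $h_z$, in any dimension, and a noise level $s$ without looking at the data. It computes
$$\frac1N\sum_jh_{x_j}+\mathcal N(0,s^2I),$$
where this measurement is required to be $(\lambda,\varepsilon)$-RDP. It then applies arbitrary post-processing.

This class includes all Gaussian matrix mechanisms, with or without projection. For Euclidean error it contains a nearly optimal mechanism for every workload (Nikolov, 2015). For KL error it does not.

**Theorem 6.** Let $\lambda\ge1$ and let $k\ge2$ be a power of two. Put $N=k^3/2$ and $\varepsilon=\lambda/(20k)$. There is an additive statistic with $M=d=k^6$ on which the error of every fixed Gaussian mechanism is $\Omega(\sqrt k/\log^4k)$ times that of Algorithm 1.

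The proof is in Appendix G. Ponnoprat (2023) argued by example that additive noise is poorly suited to the KL divergence. Theorem 6 gives a rigorous form of this observation for Gaussian noise.

## 6 Conclusion

For additive statistics on a finite universe, the sequence $R_k$ determines the cost of private KL divergence minimization up to the factors in Corollary 4. A logarithmic number of adaptive Gaussian measurements attains this cost.

The results are most informative when $\log M$ is moderate, and some dependence on $\log M$ is unavoidable in an upper bound expressed through $R_k$. For example, the one-way marginals of $K$ binary attributes have $R_k\le4/k$. Yet constant accuracy under approximate privacy requires about $\sqrt K$ records (Bun et al., 2014). We have not optimized the constants or the powers of $\ell$. We also leave open pure privacy and the exact dependence on large $\lambda$.

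**Broader Impact Statement.** This work is theoretical, and its constants are too large to guide a deployment. An implementation would need finite-precision noise generation and its own evaluation of accuracy.

## References

- J. Acharya, Z. Sun and H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- J. Błasiok, M. Bun, A. Nikolov and T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006.
- A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
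- J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and S. Sachdeva. PREM: privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
- P. Gohari, B. Wu, C. Hawkins, M. Hale and U. Topcu. Differential privacy on the unit simplex via the Dirichlet mechanism. *IEEE Trans. Inf. Forensics Secur.*, 2021.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
- C. Li, M. Hay, V. Rastogi, G. Miklau and A. McGregor. Optimizing linear counting queries under differential privacy. *PODS*, 2010.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- A. Nikolov. An improved private mechanism for small databases. *ICALP*, 2015.
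- A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
- D. Ponnoprat. Dirichlet mechanism for differentially private KL divergence minimization. *TMLR*, 2023. arXiv:2110.01984.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- J. Ye, V. Feldman and K. Talwar. Instance-optimality for private KL distribution estimation. arXiv:2505.23620, 2025.
- Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## A Proof of Lemma 2

**Part 1.** The function $\sqrt F$ is a maximum of seminorms. If $(u_j)$ is a Bessel system and $T\neq0$, then so is $(T^\top u_j/\|T\|_{\mathrm{op}})$.

**Part 2.** The upper bound follows from $\|u_j\|\le1$. For the lower bound, assign each coordinate $i$ to an index $j$ that maximizes $b_{ji}^2$. Let $u_j$ be the restriction of $b_j$ to its assigned coordinates, normalized if it is nonzero. These vectors have disjoint supports, so they form a Bessel system, and they give the claimed value.

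**Part 3.** For each $i$,
$$\sum_j(a_{z_ji}-a_{z_j'i})^2\le(2kq_i)^2.$$
Hence $\sum_j\|b_j\|^2\le4\sum_iq_i=4$.

Next, repeat a list of $k$ pairs cyclically until it has length $k'$. Let $q'$ and $b_j'$ be the resulting vectors in (2). Each pair is used at least once and at most $2k'/k$ times, so $q'$ has the same support as $q$ and $q'\le2q$. For $j\le k$ we have $b_j=(k'/k)\sqrt{q'/q}\;b_j'$. Appending vectors does not decrease $F$, so Part 1 gives $F(b_1,\ldots,b_k)\le2(k'/k)^2R_{k'}$. ∎

## B Proof of Lemma 3

We first show that the factorization norm of a random sample controls the whole distribution.

**Lemma 4.** Let $\xi_1,\ldots,\xi_m$ be i.i.d. random vectors with finite support, and let $\Phi=\mathbb EF(\xi_1,\ldots,\xi_m)$. There are a matrix $\Sigma\succeq0$ and a function $r\ge0$ such that
$$
bb^\top\preceq\Sigma+r(b)I\ \text{ for all }b,\qquad \operatorname{tr}\Sigma\le2\Phi,\qquad m\,\mathbb E\,r(\xi_1)\le\Phi.
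$$

*Proof.* Condition on $\xi_1,\ldots,\xi_{m-1}$, and let $F'$ be their value of $F$. Choose an optimal Bessel system $(u_j)_{j<m}$. Put $c_j=\langle u_j,\xi_j\rangle$ and $Q=\sum_jc_j\xi_ju_j^\top$.

For every orthogonal matrix $O$, the system $(O^\top u_j)$ is Bessel. The Cauchy–Schwarz inequality gives
$$\operatorname{tr}(OQ)=\sum_jc_j\langle O^\top u_j,\xi_j\rangle\le F'.$$
So the nuclear norm of $Q$ is at most $F'$. The matrix absolute value $\Sigma'=|Q+Q^\top|$ therefore has trace at most $2F'$.

Let $e$ be a unit vector. The vectors $u_j-\langle u_j,e\rangle e$, together with $e$, form a Bessel system. Hence, for every $b$,
$$
\begin{aligned}
F(\xi_1,\ldots,\xi_{m-1},b)
&\ge\sum_j\big(c_j-\langle u_j,e\rangle\langle e,\xi_j\rangle\big)^2+\langle e,b\rangle^2\\
&\ge F'-2e^\top Qe+\langle e,b\rangle^2\\
&\ge F'-e^\top\Sigma'e+\langle e,b\rangle^2.
\end{aligned}
$$
Put $r'(b)=F(\xi_1,\ldots,\xi_{m-1},b)-F'\ge0$. Since $e$ was arbitrary, $bb^\top\preceq\Sigma'+r'(b)I$. Define $\Sigma$ and $r$ by averaging $\Sigma'$ and $r'$ over $\xi_1,\ldots,\xi_{m-1}$. This proves the first two claims.

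For the third, take an optimal Bessel system for all $m$ vectors. Deleting $\xi_j$ lowers $F$ by at most the $j$-th term of the optimal sum. The $m$ decreases therefore add up to at most $F(\xi_1,\ldots,\xi_m)$. By exchangeability, each has expectation $\mathbb E\,r(\xi_1)$. ∎

The next lemma bounds the mass on coordinates where a sample overshoots its mean.

**Lemma 5.** Let $\mu$ be any distribution on $\mathcal X$, let $p=\sum_z\mu_za_z$, and let $Z_1,\ldots,Z_k$ be i.i.d. from $\mu$. Put
$$s_i=\mathbb E\Big(\frac1k\sum_ja_{Z_ji}-2p_i\Big)_+.$$
Then $\sum_is_i\le41R_k$ and $\mathbb E(a_{Z_1i}-2kp_i)_+\le s_i$.

*Proof.* Draw an independent second sample $(Z_j')$, and form $b_j$ from the pairs $(Z_j,Z_j')$ as in (2). Fix $i$, and write
$$
U=\frac1k\sum_ja_{Z_ji},\qquad V=\frac1k\sum_ja_{Z_j'i},\qquad t_j=\frac{a_{Z_ji}-a_{Z_j'i}}k .
$$
Given the unordered pairs, $U+V=2q_i$ is fixed, and $U-V=\sum_jt_j$ has independent symmetric signs. Its conditional fourth moment is at most
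$$3\Big(\sum_jt_j^2\Big)^2\le3(U+V)^2\max_jt_j^2.$$

The function $(U-V)^4/(U+V)^3$ is jointly convex, being the perspective of the fourth power. Applying Jensen's inequality in $V$, and then the moment bound, gives
$$
\mathbb E\frac{(U-p_i)^4}{(U+p_i)^3}\le\mathbb E\frac{(U-V)^4}{(U+V)^3}\le\frac32\,\mathbb E\max_jb_{ji}^2.
$$
If $U\ge2p_i$, then $U-p_i\ge(U+p_i)/3$. So the left side is at least $s_i/27$. Summing over $i$ and using Lemma 2(2) gives $\sum_is_i\le\frac{81}2R_k$.

The second claim follows from $(\sum_jy_j-c)_+\ge\sum_j(y_j-c)_+$, which holds for $y_j,c\ge0$. ∎

**Proof of Lemma 3.** Fix any distribution $\mu$ on $\mathcal X$, and put
$$D(\mu)=\sum_{i\in A}(p_i-w_i)_+.$$
Draw $Z_1,Z_1',\ldots,Z_m,Z_m'$ independently from $\mu$. Form $q$ and $b_j$ as in (2), and let $\xi_j=g_{Z_j}-g_{Z_j'}$. We split the coordinates in $A$ into two groups.

If $q_i\le4w_i$, every sampled entry is at most $2mq_i\le8mw_i$, so none is truncated. Then $\xi_{ji}=\sqrt{q_i/w_i}\,b_{ji}$. By Lemma 2(1), the restriction of $(\xi_j)$ to these coordinates has $F\le4R_m$.

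If $q_i>4w_i$, we use $g_{zi}\geq 0$ and $g_{zi}^2\le8a_{zi}/m$ to obtain
$$
\sum_j\xi_{ji}^2\le16q_i\le32(q_i-2w_i)\le32(q_i-2p_i)_++64(p_i-w_i)_+.
$$

The vector $q$ is the average of two sample means of size $m$. By convexity and Lemma 5, $\mathbb E\sum_i(q_i-2p_i)_+\le41R_m$. Combining the two groups by Lemma 2 gives
$$
\Phi=\mathbb EF(\xi_1,\ldots,\xi_m)\le2\cdot4R_m+2\big(32\cdot41R_m+64D(\mu)\big)=2632R_m+128D(\mu).
$$

Apply Lemma 4, and put $c=\mathbb Eg_{Z_1}$ and $r_z=\mathbb E\,r(g_z-g_{Z_1})$. Jensen's inequality gives $(g_z-c)(g_z-c)^\top\preceq\Sigma+r_zI$ for every $z\in\mathcal X$. Let $\theta_i=1$ if $p_i>w_i$, and $\theta_i=0$ otherwise. Then
$$
\sum_z\mu_z\big(\operatorname{tr}\Sigma+mr_z-400\langle\theta,a_z-w\rangle\big)\le3\Phi-400D(\mu)\le7896R_m.\tag{5}
$$

The left side of (5) is affine in $\mu$, which ranges over a compact convex set. It is also affine in $(c,\Sigma,r,\theta)$, which ranges over the convex set defined by the first constraint of (4). By the minimax theorem (Sion, 1958), we may exchange the maximum over $\mu$ with the infimum over $(c,\Sigma,r,\theta)$. The resulting quantity is the value of (4). ∎

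## C Proof of Theorem 1

Since $\rho_z\ge r_z$, the first constraint of (4) gives
$$\|\phi_z\|^2+\|\psi_z\|^2=(g_z-c)^\top(\Sigma+\rho_zI)^{-1}(g_z-c)\le1.$$
In Line 3 of Algorithm 2, a record $z$ contributes $\phi_z/N$ to $Y_0$ and $\psi_z/N$ to exactly one $Y_\rho$. The concatenated statistic therefore has sensitivity at most $2/N$.

Given the earlier rounds, this line is RDP of order $\lambda$ with parameter $2\lambda/(N\sigma)^2=\varepsilon/\ell$. No other line reads the data. Composition over at most $\ell$ rounds proves the theorem. ∎

## D Proof of the utility bound

Write $R=R_m$. We first show that, with probability at least $1-2^{-\ell}$,
$$\|\sqrt p-\sqrt v\|^2\le963R.\tag{6}$$
If $m=1$, convexity gives $H^2(p,a_{z_0})\le\max_zH^2(a_z,a_{z_0})\le R_1/2$. So assume that $m\ge2$. The choice of parameters then gives
$$32\,\ell\,m\Lambda\le\frac1{6400\,\ell}.\tag{7}$$

**Step 1: The noise.** Consider the event that, in every round,
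$$
\sigma\|\Sigma^{1/2}G_0\|\le\Lambda\sqrt{\operatorname{tr}\Sigma},\qquad \sigma|\langle G_{\rho_z},\psi_z\rangle|\le\Lambda\quad\text{for all }z.
$$
The function $G\mapsto\|\Sigma^{1/2}G\|$ has mean and Lipschitz constant at most $\sqrt{\operatorname{tr}\Sigma}$. By Gaussian concentration, conditionally on earlier rounds, the first inequality fails with probability at most $e^{-2\ell}$. The second fails with probability at most $2Me^{-9\ell/2}$. Since $M\le2^\ell$ and $\ell\ge16$, the event has probability at least $1-2^{-\ell}$. We work on this event.

**Step 2: The error in one round.** In round $t$, put
$$
\tilde p=\sum_z\mu_z\min\{a_z,8mw\},\qquad e_{ti}=\frac{(\hat p_i-\tilde p_i)^2}{w_i},\qquad D_t=\sum_{i\in A}(p_i-w_i)_+.
$$
For $\rho\in\mathcal L$, let $\mu(\rho)=\sum_{z:\rho_z=\rho}\mu_z$ and $\Delta_\rho=\sum_{z:\rho_z=\rho}(\nu_z-\mu_z)\psi_z$. Comparing the objective in Line 4 at $\nu$ and at $\mu$ gives
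$$
\frac12\|\Delta_\rho\|^2\le\sigma\langle G_\rho,\Delta_\rho\rangle+\Lambda\sum_{z:\rho_z=\rho}(\mu_z-\nu_z)+2^{-4\ell}\le2\Lambda\mu(\rho)+2^{-4\ell}.
$$

We have $g_z=c+\Sigma^{1/2}\phi_z+\sqrt{\rho_z}\psi_z$. Using $|\mathcal L|\le2\ell$ and $\sum_{\rho\in\mathcal L}m\rho\le2^{16}$, we obtain
$$
\begin{aligned}
\sum_{i\in A}e_{ti}
&=m^2\Big\|\sigma\Sigma^{1/2}G_0+\sum_\rho\sqrt\rho\,\Delta_\rho\Big\|^2\\
&\le2(m\Lambda)^2\operatorname{tr}\Sigma+16\,\ell\,m\Lambda\sum_z\mu_z\,m\rho_z+8\,\ell\,m\,2^{16-4\ell}.
\end{aligned}
$$
By (3) and $\ell\geq16$, the last term is at most $R/(64\ell)$. Also, $m\rho_z\le2mr_z+2^{-\ell}\le 2mr_z+R$.

Averaging the second constraint of (4) over $\mu$, and using Lemma 3, gives
$$\operatorname{tr}\Sigma+m\sum_z\mu_zr_z\le7897R+400D_t.$$
Together with (7), these bounds yield
$$
\sum_{i\in A}e_{ti}\le\frac{7898R+400D_t}{6400\,\ell}+\frac R{64\,\ell}\le\frac{20R+D_t}{16\,\ell}.\tag{8}
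$$

**Step 3: Wrong guesses.** Take $s_i$ from Lemma 5 with $k=m$, and put $S=\sum_is_i\le41R$. In any round with $p_i\le w_i$, that lemma gives
$$0\le p_i-\tilde p_i\le s_i.\tag{9}$$

Say that $i$ is *missed* in round $t$ if $w_i/2<p_i\le w_i$ and $i$ is still in $A$ at the end of the round. In that case $\hat p_i\le w_i/4<p_i/2$, so
$$
\frac{p_i}2\le p_i-\hat p_i\le s_i+\sqrt{2p_ie_{ti}}\le s_i+\frac{p_i}4+2e_{ti}.
$$
Thus $p_i\le4s_i+8e_{ti}$. Let $\mathcal E$ be the sum of all the $e_{ti}$, and let $W$ be the total $p$-mass of the missed coordinates. We have shown that
$$W\le4S+8\mathcal E.$$

The guesses start at $\bar w_i\ge p_i$ and are halved each round. So a coordinate that is still in $A$ when its guess is below $p_i$ was missed earlier. Hence $D_t\le W$ for every $t$. Summing (8) over the rounds gives
$$\mathcal E\le\frac{20R+164R+8\mathcal E}{16},$$
and therefore $\mathcal E\le23R$.

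**Step 4: The Hellinger error.** If $i$ is removed in round $t$, then $v_i>w_i/4$. Thus
$$
(\sqrt{v_i}-\sqrt{p_i})^2\le\frac{2(v_i-\tilde p_i)^2}{v_i}+2(p_i-\tilde p_i)\le8e_{ti}+2(p_i-\tilde p_i).
$$
If $i$ was never missed, then $p_i-\tilde p_i\le s_i$ by (9). Otherwise we use $p_i-\tilde p_i\le p_i$.

If $i$ is never removed, its error is $p_i$. Either it was missed or $p_i\le2^{-\ell}\bar w_i$. Since $\sum_i\bar w_i\le M$,
$$
\|\sqrt p-\sqrt v\|^2\le8\mathcal E+2S+2W+M2^{-\ell}\le24\mathcal E+10S+R\le963R.
$$
This proves (6).

**Step 5: The KL error.** The vector $\sqrt{\bar v}$ is a nearest unit vector to $\sqrt v$, and $\sqrt p$ is a unit vector. So $\|\sqrt p-\sqrt{\bar v}\|\le2\|\sqrt p-\sqrt v\|$. By convexity and (3),
$$H^2(p,y)\le4\cdot963R+2\cdot2^{-\ell}\le4000R.$$

For every outcome of the noise, $p_i/y_i\le M2^\ell\le4^\ell$. Inequality (1) therefore gives $D_{\mathrm{KL}}(p\Vert y)\le8000\,\ell R$ on the event of Step 1. The complement contributes at most $2^{-\ell}\ell\log4\le2\ell R$ to the expectation. This proves Theorem 2. ∎

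## E Proofs of Theorem 3 and Corollary 4

We use the two-point inequality. For distributions $P,P'$, a real statistic $T$, and numbers $t,t'$,
$$
\frac12\mathbb E_P(T-t)^2+\frac12\mathbb E_{P'}(T-t')^2\ge\frac{1-\operatorname{TV}(P,P')}4\,(t-t')^2.\tag{10}
$$
It follows by integrating $(T-t)^2+(T-t')^2\ge(t-t')^2/2$ against $\min\{P,P'\}$.

**Proof of Theorem 3.** Choose pairs $(z_j,z_j')$ and a Bessel system $(u_j)$ that attain $R_k$. Divide the $N$ positions into $k$ groups with sizes $N_j\in[N/(2k),\,2N/k]$. For $\omega\in\{0,1\}^k$, fill group $j$ with $z_j$ if $\omega_j=0$, and with $z_j'$ otherwise. The resulting target $p_\omega$ satisfies $p_\omega\le4q$.

Given an output $y$, put $y'=\min\{y,4q\}$. This does not increase any $|\sqrt{p_{\omega i}}-\sqrt{y_i}|$. Consequently,
$$
H^2(p_\omega,y)\ge\frac1{16}\Big\|\frac{p_\omega-y'}{\sqrt q}\Big\|^2\ge\frac1{16}\sum_j\Big\langle u_j,\frac{p_\omega-y'}{\sqrt q}\Big\rangle^2.
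$$

Flipping $\omega_j$ changes $\langle u_j,p_\omega/\sqrt q\rangle$ by
$$\frac{kN_j}N|\langle u_j,b_j\rangle|\ge\frac12|\langle u_j,b_j\rangle|.$$
It changes the output distribution by at most $\eta N_j\le1/2$ in total variation. For uniform $\omega$, inequality (10) shows that the $j$-th term of the sum has expectation at least $\langle u_j,b_j\rangle^2/32$. The average of $H^2$ is therefore at least $R_k/512$. Finally, apply (1). ∎

**Proof of Corollary 4.** For Part 1, apply Theorem 3 with $\eta=\sqrt{\varepsilon/2}$ and $k=\lceil N\sqrt{8\varepsilon}\rceil\le N$. We have $m\le k$ and $k/m=O(\sqrt\lambda\,\ell^3)$. Lemma 2(3) gives $R_m=O(\lambda\ell^6R_k)$, and Theorem 2 completes the proof.

For Part 2, privacy follows from Lemma 1(3). Every competing mechanism is $\hat\varepsilon$-stable, so we take $k=\lceil4\hat\varepsilon N\rceil\le N$. Now $m\le k$ and $k/m=O(\ell^3\sqrt{\log(1/\delta)})$, and the same argument applies. ∎

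## F Proof of Theorem 5

Given $k\le n$ pairs, let $\mu$ be the empirical distribution of their $2k$ symbols. By Lemma 2(2),
$$
F(b_1,\ldots,b_k)\le\frac2{k^2}\sum_j\Big(\Big\|\frac{a_{z_j}-q}{\sqrt q}\Big\|^2+\Big\|\frac{a_{z_j'}-q}{\sqrt q}\Big\|^2\Big)=\frac{4I(\mu)}k.
$$
This proves the first inequality.

For the second, let $\mu$ be the empirical distribution of at most $2n$ records, and let $Z\sim\mu$. Then $a_{Zi}\le2np_i$. Fix a coordinate with $p_i>0$, and write $a=a_{Zi}$.

If $a\le4p_i$, then
$$\frac{(a-p_i)^2}{p_i}\le5\,\frac{(a-p_i)^2}{a+p_i}.$$
By convexity in $p$, the sum of the right side over all $i$ is at most $5R_1/2$.

Otherwise, $4kp_i<a\le8kp_i$ for some power of two $k$ with $1\le k\le n$, and
$$\frac{(a-p_i)^2}{p_i}\le8ka\le16k\,(a-2kp_i)_+.$$
Lemma 5 now gives
$$I(\mu)\le\frac52R_1+656\sum_{k\le n,\ k\text{ a power of }2}kR_k,$$
which implies the claim. ∎

## G Proof of Theorem 6

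**The statistic.** Let $\mathbb F$ be the field with $k$ elements, and let $\mathcal X=\mathbb F^6$. For $t\in\mathbb F$, define the subspaces
$$
K_t=\{(tv,v):v\in\mathbb F^3\},\qquad L_t=\operatorname{span}\{(t,t^3,t^5,1,t^2,t^4)\}\subset K_t.
$$
Call the cosets of the $K_t$ *blocks* and the cosets of the $L_t$ *cells*. Each block of $K_t$ is divided into $k^2$ cells of $L_t$, with $k$ symbols each. Every symbol lies in $k$ blocks. Two distinct blocks share at most one symbol, since $K_t\cap K_{t'}=\{0\}$ for $t\ne t'$.

The coordinates of the statistic are the $k^6$ cells. For a cell $C$ of a block $B$, put
$$
\alpha_{zC}=\begin{cases}k,&z\in C,\\0,&z\in B\setminus C,\\1,&z\notin B.\end{cases}
$$
Every row has the same sum $\Omega_k=k(k^5-k^2+k)\le k^6$. Let $a_z=\alpha_z/\Omega_k$.

**The error of Algorithm 1.** We claim that $I(\mu)\le11k^3/\Omega_k$ for every $\mu$. With $Z\sim\mu$,
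$$\Omega_kI(\mu)=\sum_C\frac{\operatorname{Var}\alpha_{ZC}}{\mathbb E\,\alpha_{ZC}}.$$

First suppose that $\mu(B)\le1/2$. Each cell $C$ of $B$ has $\mathbb E\alpha_{ZC}\ge1/2$ and
$$\operatorname{Var}\alpha_{ZC}\le\mathbb E(\alpha_{ZC}-1)^2\le\mu(B)+k^2\mu(C).$$
So $B$ contributes at most $4k^2\mu(B)$. Since $\sum_B\mu(B)=k$, these blocks contribute at most $4k^3$ in total, and fewer than $2k$ blocks remain.

Any cell contributes at most $\mathbb E\alpha_{ZC}^2/\mathbb E\alpha_{ZC}\le k$. Let $\mu^-(B)$ be the mass of $B$ after deleting its heaviest symbol, and let $B^*$ maximize $\mu^-$. This block contributes at most $k^3$.

Every other block $B$ meets $B^*$ in at most one symbol, so
$$\mu(\mathcal X\setminus B)\ge\mu^-(B^*)\ge\mu^-(B).$$
The cell containing the heaviest symbol of $B$ contributes at most $k$. Each other cell contributes at most $1+k^2\mu(C)/\mu(\mathcal X\setminus B)$, and these cells have total mass at most $\mu^-(B)$. Hence $B$ contributes at most $k+2k^2\le3k^2$. The total is at most $4k^3+k^3+6k^3$, as claimed.

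Two symbols in different cells of one block show that $R_1\ge k^{-5}$. Therefore $\ell=O(\log k)$ and $m=\Omega(k^{5/2}/\log^3k)$. By Theorems 2 and 5, the error of Algorithm 1 is
$$O\big(\sqrt k\,\log^4k\,/\,\Omega_k\big).\tag{11}$$

**The error of a fixed Gaussian mechanism.** Rescale the measurement so that $\max_{z,z'}\|h_z-h_{z'}\|=1$. (If $h$ is constant, all the total variation distances below are zero and the same bound follows.) Lemma 1 gives $1/s\le N\sqrt{2\varepsilon/\lambda}$.

Let $\bar h$ be the average of $h$ over $\mathcal X$, and let $\bar h_C$ be its average over a cell $C$. The average of $\|h_z-\bar h\|^2$ is at most $1/2$.

Expand $h$ in the additive characters of $\mathbb F^6$, indexed by $\zeta\in\mathbb F^6$. Averaging over the cosets of $L_t$ retains exactly the characters with
$$\zeta\cdot(t,t^3,t^5,1,t^2,t^4)=0.$$
For $\zeta\ne0$, this equation has at most five solutions $t$. By Parseval's identity, the average of $\|\bar h_C-\bar h\|^2$ over all cells is at most $5/(2k)$. Choose a block whose own cells satisfy the same bound on average.

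Arrange these cells into $n=k^2/2$ pairs $(C_j,C_j')$. Then
$$\frac1n\sum_j\|\bar h_{C_j}-\bar h_{C_j'}\|^2\le\frac{10}k.$$
For $\omega\in\{0,1\}^n$, select one cell from each pair according to $\omega$, and include each of its symbols once. This gives a dataset of size $nk=N$.

Flipping $\omega_j$ shifts the mean of the measurement by $\pm(\bar h_{C_j}-\bar h_{C_j'})/n$. Let $\eta_j$ be the resulting total variation distance, which is at most the length of the shift divided by $2s$. Then
$$
\frac1n\sum_j\eta_j\le\frac{\sqrt{10/k}}{2ns}\le\sqrt{\frac{5k\varepsilon}\lambda}=\frac12.
$$

All records lie in the chosen block. So the coordinate $C_j$ of the target equals $k/(n\Omega_k)$ if that cell is selected, and zero otherwise. Apply (10) to the statistic $\sqrt{y_{C_j}}$, and sum over $j$. For uniform $\omega$,
$$
\mathbb E\,D_{\mathrm{KL}}(p_\omega\Vert y)\ge\mathbb E\,H^2(p_\omega,y)\ge\sum_j\frac{1-\eta_j}4\cdot\frac k{n\Omega_k}\ge\frac k{8\Omega_k}.
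$$
Comparing this with (11) proves the theorem. ∎
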